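# Fill-and-spill limits of mildly nonlinear systems on random terrain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgrid methods for wetting and drying assign one water level to each computational cell and average the fine topography below that level. This paper determines the limit of a computation that resolves the topography. The model is an implicit finite volume scheme for the Boussinesq equation in a closed square, with Lipschitz sources and sinks, started from local rest. The terrain is stationary and ergodic, with piecewise polynomial pixel data, an isotropic effective conductivity, and a spill level without atoms. As the pixel size and the time step tend to zero, at any relative rate, the pixel volumes converge in mean to a two-scale model. In this model a nonlinear diffusion in the percolating water body is coupled to the filling and spilling of all the ponds. A coarse grid algorithm, with one mildly nonlinear system per time step, converges to the same limit. The assumptions are verified for a class of symmetric, positively associated terrains with finite range of dependence. For independent uniform beds, no finite set of continuous state variables per cell reproduces the limit for all depth-dependent sinks.

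*Keywords:* Mildly nonlinear systems; Wetting and drying; Subgrid modelling; Stochastic homogenization; Percolation; Depression storage

## 1. Introduction

This paper concerns the behaviour, as $n\to\infty$, of the system

$$V_i(\eta_i)+\tau n^2\sum_{j\sim i}\int_{\eta_j}^{\eta_i}K_{ij}(z)\,dz=v_i,\qquad i\in\Lambda_n=\{0,\dots,n-1\}^2. \tag{1}$$

It describes one implicit time step, of length $\tau$, for water flowing in the square $Q=(0,1)^2$. The square is divided into pixels located at $x_i=i/n$. The sum runs over the nearest neighbours of $i$ in $\Lambda_n$, so the boundary is impervious. The notation and the standing assumptions are as follows.

- The heads $\eta_i\in[0,1]$ are unknown. The given volumes are *admissible*, that is, $0\le v_i\le V_i(1)$.

- The storage functions $V_i$ and the conveyances $K_{ij}=K_{ji}$ are random. They are defined for all of $\mathbb Z^2$ on a standard probability space $(\Omega,\mathbb P)$ with an ergodic group of measure preserving shifts $\theta_i$. Specifically, $V_i(z,\omega)=V_0(z,\theta_i\omega)$ and $K_{i,i+e_l}(z,\omega)=K_l(z,\theta_i\omega)$ for $l=1,2$.

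  **A1:** $V_i(z)=\int_0^za_i$ with $0\le a_i\le1$, and $K_{ij}:[0,\infty)\to[0,1]$ is continuous and non-decreasing. On $[0,1]$ both functions are piecewise polynomial, with finitely many pieces.

- The effective conductivity at each level is isotropic. With $D_l\psi=\psi\circ\theta_{e_l}-\psi$, this means:

  **A2:** There is a function $\sigma$ such that, for all $z\ge0$ and $\xi\in\mathbb R^2$,
$$\inf_{\psi\in L^\infty(\Omega)}\mathbb E\sum_{l=1}^2K_l(z)(\xi_l+D_l\psi)^2=\sigma(z)|\xi|^2, \tag{2}$$
  and $z_c=\inf\{z\ge0:\sigma(z)>0\}<1$.

- The face between neighbours $i,j$ is *$z$-open* if $K_{ij}(z)>0$. The components connected through such faces are the *$z$-clusters*. The *spill level* of pixel $i$ is
$$\beta_i=\inf\{z>z_c:\ i\text{ belongs to an infinite $z$-cluster}\}\in[z_c,\infty].$$

  **A3:** $\mathbb P(\beta_0=z)=0$ for every real $z$.

- Rain, evaporation and infiltration are described by a measurable source $\phi(t,x,\omega,v)$.

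  **A4:** For some $L\ge1$, $\phi$ is bounded by $L$ and is $L$-Lipschitz in each of $t,x,v$. Moreover, $\phi\ge0$ at $v=0$, and $\phi\le0$ at $v=V_0(1)$.

Let $R^n_\tau v=(V_i(\eta_i))_i$ denote the volumes determined by (1). The *pixel scheme* is

$$v^k=R^n_\tau\big(v^{k-1}+\tau\phi^{k-1}\big),\qquad \phi^{k}_i=\phi(k\tau,x_i,\theta_i\omega,v^{k}_i),\qquad \tau\le\frac1{2L}. \tag{3}$$

For instance, an unconfined aquifer with bed elevations $b_i\ge0$ corresponds to

$$V_i(z)=(z-b_i)_+,\qquad K_{ij}(z)=\min\{1,(z-\max(b_i,b_j))_+\}. \tag{4}$$

Confined pixels, in which $V_i$ is constant above a ceiling, are also allowed.

When the face conductances are frozen at the old time level, such a balance becomes a mildly nonlinear system $\mathbf V(\boldsymbol\eta)+T\boldsymbol\eta=\mathbf b$. Casulli and Zanolli [1] gave globally convergent nested Newton methods for these systems. A principal use is subgrid modelling [2,3,4], in which a cell contains many pixels and the pixel data are summed below one common level. With many pixels per cell, this amounts to discretizing

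$$\partial_t\bar V(\eta)=\sum_l\partial_l\big(\bar K_l(\eta)\,\partial_l\eta\big)+\text{sources},\qquad \bar V=\mathbb EV_0,\quad \bar K_l=\mathbb EK_l. \tag{5}$$

A common level is known to let water pass through unresolved barriers, and corrections have been proposed on modelling grounds [5,6,7]. The routing of water through depressions is treated algorithmically in [8], and static retention on random surfaces is related to percolation in [9]. The closest rigorous results concern linear diffusion on a fixed percolating network [10,11], equations of the form $u_t=\Delta f(x,x/\varepsilon,u)$ [12], and capillary trapping in one-dimensional layered media [13,14]. In (3), by contrast, the conducting network depends on the solution. It disintegrates at a percolation threshold, and the sources drive infinitely many ponds to separate levels.

In this paper the limit of (3) is identified under **A1**–**A4**, for initial states at local rest (Theorem 2). The limit state at a point $x$ is a whole random field of volumes. Only one scalar head couples different points, so the limit can still be computed from mildly nonlinear systems with one unknown per cell (Theorem 3). In general the local state cannot be reduced to finitely many numbers (Theorem 4). The convergence is in mean, and no rate is claimed.

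Section 2 contains the basic properties of (1) and of the terrain. The limit system is derived in Section 3, and convergence is proved in Section 4. Section 5 presents the subgrid algorithm. In Section 6 the assumptions are verified for concrete terrains, and finite closures are ruled out.

## 2. System analysis

For a finite set $B$ of pixels and $\lambda>0$, consider

$$V_i(y_i)+\lambda\sum_{j\sim i}\int_{y_j}^{y_i}K_{ij}(z)\,dz=v_i,\qquad i\in B. \tag{6}$$

The system is called *closed* if the sum includes only neighbours in $B$. It is called *draining* if all four neighbours are included, with $y_j=0$ outside $B$.

**Lemma 1.** *In both cases, for admissible $v$, system (6) has a solution $y\in[0,1]^B$ which depends measurably on the data. Any solutions $y,y'$ with data $v,v'$ satisfy*

$$\sum_{i\in B}\big(V_i(y_i)-V_i(y_i')\big)_+\le\sum_{i\in B}(v_i-v_i')_+, \tag{7}$$

$$\Big|\int_{y_j}^{y_i}K_{ij}\Big|\le\frac{|B|}{\lambda}\quad\text{on every face of the system.} \tag{8}$$

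**Proof.** Let $r(y)$ be the left-hand side of (6) minus $v$. The map $y\mapsto y-r(y)/(1+4\lambda)$ is continuous and order preserving, and $r(\mathbf 0)\le0\le r(\mathbf 1)$. Hence its iterates from $\mathbf 0$ increase to a solution.

For (7), sum the difference of the two systems over $\{i:y_i>y_i'\}$. Interior fluxes cancel, and the other flux terms are non-negative.

For (8), let $y_i>y_j$ and sum (6) over $\{k\in B:y_k\ge y_i\}$. Every flux across the boundary of this set is directed outward, and $v_k\le 1$. □

Thus the volumes $V(y)$ are unique, and they are non-expansive functions of $v$ in $\ell^1$. For $0<s\le1$, the same $y$ solves (6) with $(\lambda,v)$ replaced by $(s\lambda,\,sv+(1-s)V(y))$. Accordingly, the maps $R_\tau=R_\tau^n$ satisfy

$$R_{s\tau}\big(sv+(1-s)R_\tau v\big)=R_\tau v,\qquad 0<s\le1. \tag{9}$$

Non-expansive self-maps of a convex set that satisfy (9) will be called a *resolvent family*.

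The following consequence of **A1** is used repeatedly.

> **(Z)** If a $z$-open face carries no flux and one of its two heads exceeds $z$, then the two heads are equal.

Regarding (2), $\sigma$ is non-decreasing and $0\le\sigma\le1$. By orthogonal projection, minimizing sequences $\xi+D\psi$ converge in the weighted $L^2$ norm to a field $q$, which is linear in $\xi$. The *current* $m_l=K_l(z)q_l$ satisfies

$$\mathbb E[m\cdot D\psi]=0\ \ \forall\psi,\qquad \mathbb Em=\sigma(z)\xi,\qquad \mathbb E\sum_lK_l(z)q_l^2=\sigma(z)|\xi|^2. \tag{10}$$

The first identity says that the stationary extension of $m$ is divergence free. On a finite $z$-cluster $q$ is a gradient, and summation by parts gives $\sum Kq^2=0$ there. Hence $m$ is supported on infinite $z$-clusters.

**Lemma 2.** *Let $z>z_c$. Almost surely there is exactly one infinite $z$-cluster, and it contains a circuit around every finite set.*

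**Proof.** An infinite cluster exists because $m\ne0$ for $\xi\neq0$ and the shifts are ergodic.

The currents for $\xi=e_1,e_2$ have stream functions $\Psi=(\Psi^1,\Psi^2)$ on the lattice of pixel corners, normalized by $\Psi(0)=0$. By (10), $\Psi(y)=\sigma(z)Oy+\Xi(y)$. Here $O$ is an orthogonal matrix, and $\Xi$ has stationary, square integrable increments of mean zero.

By the mean ergodic theorem, $\Xi(re_l)/r$ converges in $L^2$. A unit shift changes $\Xi(re_l)$ by a quantity bounded in $L^2$, so the limit is invariant under all shifts and is therefore zero. Consequently $\mathbb E|\Xi(y)|^2=o(|y|^2)$.

On the contour $C_r=\{|y|_\infty=r\}$, summing over its $8r$ edges $yy'$, one has

$$\max_{C_r}|\Xi|^2\le|\Xi(re_1)|^2+\sum_{yy'}|\Xi(y)-\Xi(y')|\,\big(|\Xi(y)|+|\Xi(y')|\big).$$

The right-hand side has expectation $o(r^2)$. Now $\Psi$ is constant along any chain of closed faces. A chain from $0$ to $C_r$ would force $\max_{C_r}|\Xi|\ge\sigma(z)r$, and the probability of this tends to zero.

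Thus all connected sets of closed faces are finite. By planar duality, every box is surrounded by an open circuit. Such a circuit intersects every infinite cluster that meets the box, which proves both assertions. □

For $z>z_c$, a *$z$-island* is a nearest-neighbour component of $\{i:\beta_i>z\}$. Islands shrink as $z$ increases. By Lemma 2 for rational $z$, almost surely all islands are finite.

The definition of $\beta$ gives

$$K_{ij}(y)>0\ \Longrightarrow\ \beta_j\le\max(y,\beta_i). \tag{11}$$

Let $\partial B$ be the set of outside neighbours of a $z$-island $B$, and let $\beta_B=\min_B\beta>z$. By (11), the faces between $B$ and $\partial B$ are closed at all levels below $\beta_B$. This yields a second basic fact.

> **(I)** If the heads on $\partial B$ are below $\beta_B$, then the equations on $B$ coincide with the draining system on $B$.

Finally, stationarity implies the *averaging identity*

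$$\mathbb E[f;\ \beta_0>z]=\mathbb E\Big[\frac1{|B|}\sum_{j\in B}f\circ\theta_j;\ \beta_0>z\Big], \tag{12}$$

where $B$ is the $z$-island of $0$. To see this, shift the $j$th term by $-j$. The same argument applies to any stationary family of disjoint finite sets, under any stationary measure.

## 3. Drainage and the limit system

Let $P^\lambda_Bv$ denote the volumes given by the draining system (6) on an island $B$.

**Lemma 3.** *The limit $(Pv)_i=\lim_{\lambda\to\infty}(P^\lambda_Bv)_i$ exists and does not depend on the island $B\ni i$. It satisfies $(Pv)_i\le V_i(\min(\beta_i,1))$.*

**Proof.** By **A1** and the Tarski–Seidenberg theorem, $\lambda\mapsto(P^\lambda_Bv)_i$ is a bounded semi-algebraic function. It is therefore eventually monotone [15], and it converges. This device is borrowed from stochastic games [16].

Let $y$ be a limit point of the heads as $\lambda\to\infty$. By (8) it carries no flux. If $y_i>\beta_i$, then **(Z)** propagates the value $y_i>0$ along an infinite cluster to $\partial B$, where the head is zero. This is impossible, so $y\le\beta$ on $B$, which gives the bound.

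It also follows that, for any smaller island $B'\subset B$, the heads on $\partial B'$ are below $\beta_{B'}$ for large $\lambda$. By **(I)**, one then has $P^\lambda_Bv=P^\lambda_{B'}v$ on $B'$. □

The operator $P$ lets water fill the depressions and spill from one to the next until it stops or leaves the island. By **A3**, almost surely every pixel lies in some island.

Let $\mathcal W=\{w\in L^1(\Omega):0\le w\le V_0(1)\}$. For $w\in\mathcal W$, let $Pw=(Pv)_0$ with $v_j=w\circ\theta_j$. For $z\in[z_c,1]$, define

$$U_zw=\begin{cases}V_0(z)&\text{if }\beta_0<z,\\ Pw&\text{otherwise,}\end{cases}\qquad\qquad G(w,z)=\mathbb E[U_zw-w]. \tag{13}$$

Thus $U_z$ sets the percolating water body at level $z$ and drains everything else.

**Lemma 4.** *For $w,w'\in\mathcal W$ and $z,z'\in[z_c,1]$:*

(a) *$U_zw$ is non-decreasing and $L^1$-continuous in $z$;*

(b) *$G(w,z_c)\le0\le G(w,1)$;*

(c) *$\mathbb E|U_zw-U_{z'}w'|\le\mathbb E|w-w'|+\operatorname{sign}(z-z')\,[G(w,z)-G(w',z')]$, with $\operatorname{sign}0=0$;*

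(d) *$U_z(sw+(1-s)U_zw)=U_zw$ for $0<s\le1$.*

**Proof.** Part (a) follows from the bound in Lemma 3 and from **A3**.

From (7) and (12) one has

$$\mathbb E[(Pw'-Pw)_+;\ \beta_0>z]\le\mathbb E(w'-w)_+$$

for $z>z_c$, and hence also for $z=z_c$. Since $P0=0$, the first inequality in (b) follows. The second holds because $w\le V_0(1)$ and a $1$-island has no outflow.

If $z\ge z'$, then $U_{z'}w'\le V_0(z)=U_zw$ on $\{\beta_0<z\}$. Therefore $\mathbb E(U_{z'}w'-U_zw)_+\le\mathbb E(w'-w)_+$. The identity $|a|=2(-a)_++a$ now gives (c) with the plus sign. Exchanging the two pairs covers $z\le z'$, and averaging the two inequalities covers $z=z'$.

Finally, $P_B^{s\lambda}(sv+(1-s)P_B^\lambda v)=P_B^\lambda v$. Let $\lambda\to\infty$, using (7), on each island contained in $\{\beta>z\}$. This proves (d). □

A *profile* is an element $w$ of $X=L^1(Q\times\Omega)$ with $w(x)\in\mathcal W$ for almost every $x$. The norm of $X$ is written $\|\cdot\|$. Set

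$$\Phi(z)=\int_0^{\min(z,1)}\sigma(y)\,dy.$$

This function vanishes at $z_c$ and is strictly increasing on $[z_c,1]$.

Given a profile $w$, the *limit system* asks for $\eta:Q\to[z_c,1]$ with $\Phi(\eta)\in H^1(Q)$ such that

$$\int_QG(w,\eta)\chi\,dx+\tau\int_Q\nabla\Phi(\eta)\cdot\nabla\chi\,dx=0\qquad\forall\chi\in H^1(Q). \tag{14}$$

In other words, $\mathbb EU_\eta w-\tau\Delta\Phi(\eta)=\mathbb Ew$, with no flux through $\partial Q$. The new profile is

$$R_\tau w=U_\eta w.$$

This profile is unique. Indeed, for two solutions, test the difference of their equations with $\Phi(\eta)-\Phi(\eta')$. Both terms are non-negative, so the gradients agree. Then $G(w,\eta)=G(w,\eta')$ by (14), and $U_\eta w=U_{\eta'}w$ by Lemma 4(a). Existence is part of Theorem 1.

Random pixel volumes $v$ are identified with the profile

$$v(x,\omega)=v_i(\theta_{-i}\omega),\qquad i=\lfloor nx\rfloor.$$

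This is the stochastic unfolding of [17]; see also [18]. It gives

$$\|v-w\|=\mathbb E\int_Q\big|v_{\lfloor nx\rfloor}(\omega)-w(x,\theta_{\lfloor nx\rfloor}\omega)\big|\,dx.$$

Thus convergence in $X$ means that the volumes are predicted pixel by pixel, with vanishing mean error.

## 4. Convergence

A single time step is analysed first. Fix $\tau>0$, let $v^n\to w$ in $X$ with $v^n$ admissible, and let $\eta=\eta^n$ solve (1).

On a face $(i,i+e_l)$, write $\delta f=f_{i+e_l}-f_i$ and $F=\int_{\eta_i}^{\eta_{i+e_l}}K_{i,i+e_l}$. A field $\rho_l(x,\omega)$ is evaluated on this face as $\rho_l(x_i,\theta_i\omega)$. The symbol $\langle\cdot\rangle$ denotes $n^{-2}$ times the expected sum over the pixels or the faces of $\Lambda_n$. A semicolon restricts the sum.

Let $d_i=V_i(\eta_i)-v^n_i$, so that $|d_i|\le1$. Summation by parts gives

$$\langle d\,f\rangle+\tau n^2\langle F\,\delta f\rangle=0 \tag{15}$$

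for every bounded random field $f$. In particular, for non-decreasing $g\ge0$,

$$F\,\delta g(\eta)\ge0,\qquad n^2\langle F\,\delta g(\eta)\rangle\le\frac{g(1)}\tau,\qquad n^2\langle F^2\rangle\le\frac1\tau. \tag{16}$$

The last bound uses $F^2\le F\delta\eta$.

Put $\alpha_i=1$ if some face of pixel $i$ has $|F|>n^{-3/2}$, and $\alpha_i=0$ otherwise. Extend $\eta$ and $\alpha$ by zero outside $\Lambda_n$. The configuration seen from $i=\lfloor nx\rfloor$ is

$$Y^n(x,\omega)=\big(\eta_{i+j},\alpha_{i+j}\big)_{j\in\mathbb Z^2}(\theta_{-i}\omega).$$

It takes values in a compact metric space. Let $\mu_n$ be the law of $(x,\omega,Y^n)$ under $dx\otimes\mathbb P$.

The compactness theorem for Young measures [19] provides a subsequence and a measure $\mu$, with $(x,\omega)$-marginal $dx\otimes\mathbb P$, such that

$$\int f\,d\mu\le\liminf_n\int f\,d\mu_n. \tag{17}$$

This holds for every measurable $f$ that is lower semicontinuous in $Y$ and dominated by an integrable function of $(x,\omega)$. The subsequence is fixed until Theorem 1.

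Shifting $Y^n(x,\omega)$ by $j$ gives $Y^n(x+j/n,\theta_j\omega)$. Hence $\mu$ is invariant under simultaneous shifts of $\omega$ and $Y$, with $x$ fixed. Under $\mu$, put $d_j=V_j(\eta_j)-w(x,\theta_j\omega)$.

**Lemma 5.** *There is a shift invariant random variable $H\in[z_c,1]$ such that $(x,H)$ is independent of $\omega$ under $\mu$. Moreover, $\mu$-almost surely:*

(a) *for each $i$, either $\beta_i<H$ and $\eta_i=H$, or $\beta_i>H$ and $\eta_i\le\beta_i$;*

(b) *$V_0(\eta_0)=U_Hw(x)$;*

(c) *$\alpha_0=1$ implies $\beta_0<H$.*

**Proof.** By (16) and (17), all fluxes vanish $\mu$-almost surely. If $\eta_i>\beta_i$, then **(Z)** and Lemma 2 give $\eta_j=\eta_i$ whenever $\beta_j<\eta_i$. Hence all pixels with $\eta_i>\beta_i$ have a common head. Call it $H$, and let $H=z_c$ if there are no such pixels.

The pair $(x,H)$ is shift invariant. In an integral $\int f(x,H)g(\omega)\,d\mu$ one may therefore replace $g$ by its spatial averages, which converge to $\mathbb Eg$. This proves independence. By **A3**, $\beta_i\ne H$ almost surely, and (a) follows.

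Fix a rational $z>z_c$. On $\{\beta_0>z\}$ let $B$ be the $z$-island of $0$. The event

$$\mathcal O=\{\beta_0>z,\ \eta_j<\beta_B\text{ for all }j\in\partial B\}$$

is open in $Y$. With $\mu_n$-probability tending to one, the translate of $B\cup\partial B$ lies in $\Lambda_n$. On $\mathcal O$ the heads then solve the draining system on $B$ with $\lambda=\tau n^2$, by **(I)**. Its data $v^n(x+j/n,\theta_j\omega)$ converge in $X$ to $w(x,\theta_j\omega)$. Thus (7), (8) and Lemma 3 imply

$$\int_{\mathcal O}\big(|V_0(\eta_0)-Pw(x)|+\alpha_0\big)\,d\mu_n\to0.$$

By (17), the same integral vanishes for $\mu$. By (a), $\mathcal O$ contains $\{H<z<\beta_0\}$ up to a null set. Taking all rational $z$ proves (b) and (c). □

A sequence of random sets $\mathcal N$ of faces is *negligible* if $n\langle|F|;\mathcal N\rangle\to0$. By (16), this holds whenever $\langle1;\mathcal N\rangle\to0$. It also holds for the faces having exactly one head above a fixed level, as is seen by taking a step function $g$ in (16).

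A face is *regular* if $|F|>n^{-3/2}$ and $\eta>\beta$ at both of its pixels. The event $\{\alpha_0=1,\ \eta_0\le\beta_0\}$ is closed in $Y$ and $\mu$-null, so its $\mu_n$-measure tends to zero. Consequently, the irregular faces are negligible. Define

$$\mathcal E_n=n^2\langle F\,\delta\Phi(\eta);\ \text{regular}\rangle,\qquad u(x)=\mathbb E_\mu[\Phi(H)\mid x].$$

Let $J^n_l(x)$ be the expectation of $nF$ on the face $(i,i+e_l)$ with $i=\lfloor nx\rfloor$, and zero if that face is absent. The next lemma identifies the macroscopic flux.

**Lemma 6.** *One has $u\in H^1(Q)$ and $J^n\rightharpoonup\nabla u$ in $L^2(Q)$. Moreover, $\int_Q|\nabla u|^2\le\liminf_n\mathcal E_n$.*

**Proof.** By (16), $J^n$ is bounded in $L^2$. It suffices to prove the assertions along any further subsequence for which $J^n\rightharpoonup J$.

*Step 1: horizontal layers.* For small $h>0$ choose levels $0=z_0<\dots<z_M=1$, with spacing at most $h$ and $M\le2/h$, such that no interior level is an atom of $H$. Let $I_1=[0,z_1]$ and $I_k=(z_{k-1},z_k]$ for $k>1$. Put

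$$\sigma_k=\sigma(z_k),\qquad \Gamma_k(z)=\big|I_k\cap[0,z]\big|.$$

Let $\mathcal R_k$ be the set of regular faces with both heads in $I_k$. The complement $\mathcal N$ of $\bigcup_k\mathcal R_k$ is negligible. One also has

$$n^2\langle F\delta\eta;\mathcal R_k\rangle\le n^2\langle F\,\delta\Gamma_k(\eta)\rangle\le\frac h\tau,\qquad\sum_k(\sigma_k-\sigma_{k-1}+h)\le3. \tag{18}$$

Let $\rho_l(x,\omega)\ge0$ be a finite sum of products of a continuous function on $\bar Q$ and an integrable function on $\Omega$. A face $(i,i+e_l)\in\mathcal R_k$ satisfies the closed condition $\alpha_i=1$, $\eta_i\in\bar I_k$. Hence (17) and Lemma 5 yield

$$\limsup_n\langle\rho;\mathcal R_k\rangle\le\int\mathbb E[\rho_1(x)+\rho_2(x)]\,\mathbf 1_{\{H\in I_k\}}\,d\mu. \tag{19}$$

For $r=1,2$, choose bounded $\psi^{k,r}$ so nearly optimal in (2) that the fields $p^{k,r}=e_r+D\psi^{k,r}$ satisfy

$$\mathbb E\sum_lK_l(z_k)\Big(\sum_r\xi_rp_l^{k,r}\Big)^2\le(\sigma_k+h)|\xi|^2\qquad\forall\xi\in\mathbb R^2. \tag{20}$$

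Let $\boldsymbol\chi\in C_c^\infty(Q)^2$, and use (15) with

$$f_i=\sum_{k,r}\chi_r(x_i)\,\mathbf 1_{\{\eta_i\in I_k\}}\,\psi^{k,r}(\theta_i\omega).$$

Since $f$ is bounded, $n\langle F\delta f\rangle\to0$. On $\mathcal R_k$ one has $\delta f=\sum_r\chi_rD\psi^{k,r}+O(1/n)$. Discarding $\mathcal N$, one obtains

$$\int_QJ\cdot\boldsymbol\chi=\lim_n\sum_kn\langle Fp^k;\mathcal R_k\rangle,\qquad p^k=\sum_r\chi_rp^{k,r}. \tag{21}$$

*Step 2: the energy.* On $\mathcal R_k$ one has $F=\tilde K\delta\eta$, where $\tilde K>0$ and $K(z_{k-1})\le\tilde K\le K(z_k)$. Therefore

$$2nFp^k\le(\sigma_k+h)\,n^2F\delta\eta+\frac{K(z_k)(p^k)^2}{\sigma_k+h},\qquad\sigma_{k-1}F\delta\eta\le F\,\delta\Phi(\eta).$$

Summing and using (18)–(21) gives

$$2\int_QJ\cdot\boldsymbol\chi\le\liminf_n\mathcal E_n+\frac{3h}\tau+\int_Q|\boldsymbol\chi|^2.$$

Let $h\to0$ and then $\boldsymbol\chi\to J$. It follows that $\int_Q|J|^2\le\liminf_n\mathcal E_n$.

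*Step 3: the flux.* Take $\boldsymbol\chi=\chi e_r$ and fix $k$. Write $p=p^{k,r}$, $K^-=K(z_{k-1})$ and $\Gamma=\Gamma_k(\eta)$. Let $q$ and $m=K^-q$ be the fields in (10) at level $z_{k-1}$, for $\xi=e_r$.

Where $m\ne0$, pixel $0$ lies in an infinite $z_{k-1}$-cluster and $\sigma_{k-1}>0$, so $\beta_0\le z_{k-1}$. There $\Gamma_k(\eta_0)=\Gamma_k(H)$ $\mu$-almost surely, by Lemma 5(a).

On every face $K^-|\delta\Gamma|\le|F|$. Hence $n^2\langle K^-(\delta\Gamma)^2\rangle\le h/\tau$, and $n\langle|m\,\delta\Gamma|\rangle$ is bounded. Since $m$ is divergence free, $\langle m\,\delta(\chi\Gamma)\rangle=0$ for large $n$. The product rule, (17), and the independence in Lemma 5 now give

$$n\langle\chi m\,\delta\Gamma\rangle\to-\sigma_{k-1}\int\Gamma_k(H)\,\partial_r\chi\,d\mu. \tag{22}$$

The sum on the left may be restricted to $\mathcal R_k$. Indeed, $\delta\Gamma=0$ on the other layers. Moreover, for every $\kappa>0$,

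$$n\langle|m\,\delta\Gamma|;\mathcal N\rangle\le\kappa\,n\langle|F|;\mathcal N\rangle+(h/\tau)^{1/2}\langle K^-q^2;\ |q|>\kappa\rangle^{1/2}.$$

This vanishes as $n\to\infty$ and then $\kappa\to\infty$.

It remains to compare (21) with (22). This is done by a hypercircle estimate of Prager–Synge type [20]. On $\mathcal R_k$,

$$(Fp-m\,\delta\eta)^2=F\delta\eta\;\frac{(\tilde Kp-m)^2}{\tilde K}\le F\delta\eta\;\rho,\qquad\rho=K(z_k)p^2-2mp+K^-q^2\ge0.$$

By (10) and (20), $\mathbb E[\rho_1+\rho_2]\le\sigma_k-\sigma_{k-1}+h$. Hence (18) and (19) imply

$$\limsup_n\big|n\langle\chi(Fp-m\,\delta\eta);\mathcal R_k\rangle\big|\le\|\chi\|_\infty\Big[\frac h\tau\,(\sigma_k-\sigma_{k-1}+h)\,\mu(H\in I_k)\Big]^{1/2}.$$

By the Cauchy–Schwarz inequality, the sum over $k$ is at most $\|\chi\|_\infty(3h/\tau)^{1/2}$. Also $|\Phi-\sum_k\sigma_{k-1}\Gamma_k|\le h$. Letting $h\to0$ gives $\int_QJ_r\chi=-\int_Qu\,\partial_r\chi$. □

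At this stage $H$ could still be random for fixed $x$. To control this, the energy dissipated by water spilling off the islands must be separated from $\mathcal E_n$.

**Lemma 7.** *One has $\displaystyle\ \tau\limsup_n\mathcal E_n\le-\int G(w(x),H)\,\Phi(H)\,d\mu$.*

**Proof.** Let $\tilde\eta_i=\max(\eta_i,\beta_i)$. If water flows from $i$ to $j$, then $\eta_j<\eta_i$ and $K_{ij}(\eta_i)>0$. By (11), $\tilde\eta_j\le\tilde\eta_i$. On regular faces $\tilde\eta=\eta$. Consequently,

$$\tau n^2\langle F\,\delta\Phi(\tilde\eta)\rangle=\tau\mathcal E_n+\int_{z_c}^1\sigma(z)\,\mathcal D_n(z)\,dz. \tag{23}$$

Here $\mathcal D_n(z)$ is $\tau n^2\langle|F|\rangle$, restricted to the irregular faces on which exactly one value of $\tilde\eta$ exceeds $z$. By (15), (17) and Lemma 5(a), the left-hand side of (23) tends to $-\int d_0\,\Phi(\max(H,\beta_0))\,d\mu$.

Fix $z\in(z_c,1)$. Consider a $z$-island $B$ such that $B\cup\partial B\subset\Lambda_n$, $|B|\le\tau n^{1/2}$, and $\eta<z$ on $\partial B$. By **(I)** and (8), the faces between $B$ and $\partial B$ are irregular, and they are all counted in $\mathcal D_n(z)$. They carry only outflow, so $\tau n^2\sum|F|=-\sum_{j\in B}d_j$.

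Distribute this amount equally over the pixels of $B$. The condition $\eta<z$ on $\partial B$ is open in $Y$, and it holds $\mu$-almost surely when $H<z$. Hence (17), followed by the averaging identity under $\mu$, gives

$$\liminf_n\mathcal D_n(z)\ge\int_{\{H<z<\beta_0\}}\Big(-\frac1{|B|}\sum_{j\in B}d_j\Big)_+d\mu\ge-\int_{\{H<z<\beta_0\}}d_0\,d\mu.$$

By Fatou's lemma, the lower limit of the integral in (23) is at least

$$-\int d_0\,\big[\Phi(\max(H,\beta_0))-\Phi(H)\big]\,d\mu.$$

Thus $\tau\limsup_n\mathcal E_n\le-\int d_0\Phi(H)\,d\mu$. Finally, $\mathbb E_\mu[d_0\mid x,H]=G(w(x),H)$ by Lemma 5. □

**Theorem 1.** *Assume **A1**–**A3**, and let $\tau>0$. For every profile $w$, the limit system (14) has a solution. If admissible pixel volumes satisfy $v^n\to w$ in $X$, then $R^n_\tau v^n\to R_\tau w$ in $X$.*

**Proof.** Every profile is the limit of such a sequence, namely its averages in $x$ over the pixels.

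Take $f_i=\chi(x_i)$ in (15), with $\chi\in C^\infty(\bar Q)$. By Lemmas 5 and 6,

$$\int G(w,H)\,\chi\,d\mu+\tau\int_Q\nabla u\cdot\nabla\chi=0. \tag{24}$$

By density, (24) also holds for $\chi=u$. Comparing it with Lemmas 6 and 7 gives $\int G(w,H)(\Phi(H)-u)\,d\mu\le0$.

Define $\bar\eta(x)\in[z_c,1]$ by $\Phi(\bar\eta)=u$. Since $\Phi(H)-u$ has conditional mean zero given $x$,

$$\int\big[G(w,H)-G(w,\bar\eta)\big]\big[\Phi(H)-\Phi(\bar\eta)\big]\,d\mu\le0.$$

The integrand is non-negative, and $\Phi$ is strictly increasing on $[z_c,1]$. Hence $G(w,H)=G(w,\bar\eta)$ almost surely, and (24) shows that $\bar\eta$ solves (14).

For given $(x,H)$, the random variables $U_Hw$ and $U_{\bar\eta}w$ are ordered and have equal means. They therefore coincide, and Lemma 5(b) gives $V_0(\eta_0)=R_\tau w$ $\mu$-almost surely. Consequently,

$$\|R_\tau^nv^n-R_\tau w\|=\int|V_0(\eta_0)-R_\tau w|\,d\mu_n\to0.$$

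Since $R_\tau w$ is unique, the whole sequence converges. □

The passage from one step to the evolution follows the Crandall–Liggett approach [21]. It rests on an estimate which is uniform in $n$.

**Lemma 8.** *Let $R_\tau$ be a resolvent family on a convex subset $C$ of a Banach space. Let $f(t,v)$ be bounded by $L$ and $L$-Lipschitz in each variable, with $v+\tau f(t,v)\in C$ for $v\in C$ and $\tau\le1/L$. Given $v^0\in C$, set*

$$v^k=R_\tau\big(v^{k-1}+\tau f((k-1)\tau,v^{k-1})\big),\qquad v_\tau(t)=v^{\lfloor t/\tau\rfloor}.$$

*Let $\tau,\lambda\le1/(2L)$, $\gamma>0$ and $\varepsilon=\|R_\gamma v^0-v^0\|$. Then, with $c$ depending only on $L$ and $t_*$,*

$$\sup_{t\le t_*}\|v_\tau(t)-v_\lambda(t)\|\le c\Big[\varepsilon+\Big(1+\frac\varepsilon\gamma\Big)\sqrt{\tau+\lambda}\Big]. \tag{25}$$

**Proof.** Let $\mathcal A$ be the operator whose graph consists of all pairs $(R_\tau v,(v-R_\tau v)/\tau)$. By (9), $g\in\mathcal Ay$ implies $y=R_s(y+sg)$ for small $s$. Hence $\mathcal A$ is accretive. Define $\mathcal B(v,t)=(\mathcal Av-f(t,v),-1)$. Then $\mathcal B+L\,\mathrm{Id}$ is accretive in the norm $\|v\|+|t|$.

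For such an operator, Kobayashi's inequality [22] reads as follows. Suppose that $(y_k-y_{k-1})/\tau+\mathcal By_k\ni r_k$ and $(y'_l-y'_{l-1})/\lambda+\mathcal By'_l\ni r'_l$, with $y_0=y_0'$. Then, for every $g\in\mathcal By$,

$$\begin{aligned}(1-L\tau)^k(1-L\lambda)^l\|y_k-y'_l\|\le{}&2\|y_0-y\|+\big[(k\tau-l\lambda)^2+k\tau^2+l\lambda^2\big]^{1/2}\|g\|\\&+\tau\sum_{i\le k}\|r_i\|+\lambda\sum_{i\le l}\|r_i'\|.\end{aligned}$$

Apply this to $y_k=(v^k,k\tau)$ and $y=(R_\gamma v^0,0)$. One may take $\|g\|\le\varepsilon/\gamma+L+1$, and $\|r_k\|\le L(\tau+\|v^k-v^{k-1}\|)$. Accretivity and non-expansiveness give

$$\|v^1-v^0\|\le2\varepsilon+\tau(L+\varepsilon/\gamma),\qquad\|v^{k+1}-v^k\|\le(1+L\tau)\|v^k-v^{k-1}\|+L\tau^2.$$

Thus $\|r_k\|\le c\,[\varepsilon+\tau(1+\varepsilon/\gamma)]$ for $k\tau\le t_*$. The same holds for $r_l'$ with $\lambda$ in place of $\tau$, and (25) follows. □

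A profile $w^0$ is *at local rest* if $w^0=U_\zeta w^0$ for some measurable $\zeta:Q\to[z_c,1]$. Still water $w^0=V_0(\eta^0(x))$, with any measurable level $\eta^0\in[0,1]$, is at local rest with $\zeta=\max(\eta^0,z_c)$. Indeed, the constant head $\eta^0(x)$ solves the draining system on each island contained in $\{\beta>\zeta(x)\}$. A dry terrain is a special case.

The time-discrete limit model is

$$w^k=R_\tau\big(w^{k-1}+\tau\phi((k-1)\tau,\cdot,\cdot,w^{k-1})\big),\qquad w_\tau(t)=w^{\lfloor t/\tau\rfloor}. \tag{26}$$

**Theorem 2.** *Assume **A1**–**A4**, and let $w^0$ be at local rest. Then $w(t)=\lim_{\tau\to0}w_\tau(t)$ exists in $X$, uniformly on bounded time intervals. Let the pixel scheme (3) be started from admissible volumes that converge to $w^0$ in $X$, and let $v^n_\tau(t)$ denote its solution. Then, for every sequence $\tau_n\to0$ and every $t_*<\infty$,*

$$\sup_{t\le t_*}\|v^n_{\tau_n}(t)-w(t)\|\to0.$$

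**Proof.** It is shown first that $\varepsilon(\gamma)=\|R_\gamma w^0-w^0\|\to0$ as $\gamma\to0$. Let $\eta_\gamma$ solve (14) with data $w^0$ and step $\gamma$, and put $G_\gamma=G(w^0,\eta_\gamma)$. By Lemma 4(a), $\varepsilon(\gamma)=\int_Q|G_\gamma|$ and $G_\gamma\,(\eta_\gamma-\zeta)\ge0$. Testing (14) with $\Phi(\eta_\gamma)-\chi$, where $\chi$ is smooth, gives

$$\int_Q|G_\gamma|\,|\Phi(\eta_\gamma)-\Phi(\zeta)|\le\int_Q|\Phi(\zeta)-\chi|+\frac\gamma4\int_Q|\nabla\chi|^2.$$

Hence the left-hand side tends to zero. The function $G(w^0(x),\cdot)$ is continuous and vanishes at $\zeta(x)$, and $\Phi$ is strictly increasing. Therefore $G_\gamma\to0$ in measure, and $\varepsilon(\gamma)\to0$.

By **A4**, adding the source preserves admissibility, so Lemma 8 applies to (3) in $X$. For a fixed step $\lambda$, Theorem 1 and induction give $v^n_\lambda\to w_\lambda$ uniformly on $[0,t_*]$. Theorem 1 also shows that the quantity $\varepsilon$ in Lemma 8 tends to $\varepsilon(\gamma)$ as $n\to\infty$. Take $\gamma=\sqrt\lambda$. For any steps that eventually satisfy $\tau_n\le\lambda$, (25) gives

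$$\limsup_n\ \sup_{t\le t_*}\|v^n_{\tau_n}(t)-w_\lambda(t)\|\le c'\big[\varepsilon(\sqrt\lambda)+\sqrt\lambda\,\big].$$

With $\tau_n$ constant, this shows that $w_\tau$ is Cauchy as $\tau\to0$. With $\tau_n\to0$, and then $\lambda\to0$, it proves the last assertion. □

**Remark 1.** No relation between $\tau_n$ and $n$ is required. The limit is the same whether or not the time step resolves the local relaxation time, which is of order $n^{-2}$.

**Remark 2.** The mean ergodic theorem yields $n^{-2}\sum_iv_i^n(t)\chi(x_i)\to\int_Q\mathbb Ew(t)\,\chi\,dx$ in $L^1(\Omega)$, for every $\chi\in C(\bar Q)$. Thus the macroscopic distribution of water is deterministic.

## 5. A subgrid algorithm

The limit can be computed on a grid that is unrelated to the pixel size. Divide $Q$ into $N\times N$ cells $c$ with centres $x_c$, and assign a state $w_c\in\mathcal W$ to each cell. The finite volume form of (14) is

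$$G(w_c,\eta_c)+\tau N^2\sum_{c'\sim c}\big[\Phi(\eta_c)-\Phi(\eta_{c'})\big]=0,\qquad\eta_c\in[z_c,1]. \tag{27}$$

In the unknowns $u_c=\Phi(\eta_c)$, this is the mildly nonlinear system

$$\mathbf V(\mathbf u)+T\mathbf u=\mathbf b,\qquad V_c(u_c)=\mathbb EU_{\eta_c}w_c,\qquad b_c=\mathbb Ew_c. \tag{28}$$

Here $T$ is the constant five-point matrix in (27), and each $V_c$ is continuous and non-decreasing. The resulting method is Algorithm 1.

> **Algorithm 1**
>
> Input $V_0,K_1,K_2,\phi,w^0,N$, and $\tau$
>
> Determine $\beta_0$ and $\Phi$, and let $w_c$ be the average of $w^0$ over cell $c$
>
> Do $k=1,2,\dots$
>
> 1. In each cell, replace $w_c$ by $w_c+\tau\phi((k-1)\tau,x_c,\cdot,w_c)$
> 2. In each cell, compute $Pw_c$ and form $V_c$ and $b_c$
> 3. Solve $\mathbf V(\mathbf u)+T\mathbf u=\mathbf b$
> 4. In each cell, replace $w_c$ by $U_{\eta_c}w_c$, where $\Phi(\eta_c)=u_c$
>
> End Do

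**Theorem 3.** *Under the assumptions of Theorem 2, Algorithm 1 is well defined for all $N$ and all $\tau\le1/(2L)$. Its states are admissible, and its total volume changes only through the source. As $N\to\infty$ and $\tau\to0$, at any relative rate, its profiles converge in $X$ to the limit $w(t)$ of the pixel scheme, uniformly on bounded time intervals.*

**Proof.** The residual of (28) is the gradient of a convex function. Minimize this function over $[0,\Phi(1)]^{N^2}$. By Lemma 4(b), the $c$th residual is non-positive when $u_c=0$, and non-negative when $u_c=\Phi(1)$. Together with the optimality conditions, this shows that every residual vanishes at a minimizer. Admissibility follows from (13), and conservation follows by summing (27).

Consider two solutions with data $w,w'$. By (27),

$$\sum_c\operatorname{sign}(\eta_c-\eta'_c)\big[G(w_c,\eta_c)-G(w'_c,\eta'_c)\big]=-\operatorname{sign}(\mathbf u-\mathbf u')^\top T(\mathbf u-\mathbf u')\le0.$$

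Hence, by Lemma 4(c), the map $S^N_\tau w=U_\eta w$ is single valued and non-expansive. By Lemma 4(d), it satisfies (9). Thus $S^N_\tau$ is a resolvent family.

Now fix $\tau$, and let $w^N\to w$ in $X$ with $w^N$ constant on cells. Multiplying (27) by $u_c$ and summing gives $\sum(u_c-u_{c'})^2\le1/\tau$, where the sum runs over the cell faces. The bilinear interpolants of $\mathbf u$ are therefore bounded in $H^1$. Along a subsequence, $u^N\to u$ in $L^2$ with $u\in H^1(Q)$, and the difference quotients converge weakly to $\nabla u$.

It follows that $\eta^N\to\eta$ in measure, where $\Phi(\eta)=u$. By Lemma 4(a) and (c), $U_{\eta^N}w^N\to U_\eta w$ in $X$. Passing to the limit in (27) against smooth test functions gives (14). By uniqueness, $S^N_\tau w^N\to R_\tau w$ along the whole sequence.

These are the only properties of $R^n_\tau$ used in the proof of Theorem 2. That proof therefore applies to $S^N_\tau$. □

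**Remark 3.** The matrix $T$ has property T2 of [1]. If each $V_c$ is tabulated as a piecewise linear function and extended by constants, its derivative satisfies the assumptions of [1]. The nested Newton methods then apply, subject to their compatibility condition. The errors due to tabulation, and to replacing $\mathbb E$ by a finite sample, are not analysed here.

## 6. Flows over random beds

The following criterion covers correlated terrains. The *sill* of a face is $\inf\{z\ge0:K_{ij}(z)>0\}$.

**Lemma 9.** *Assume **A1**. Suppose that the law of $(K_{ij})$ is invariant under the symmetries of $\mathbb Z^2$ and has finite range of dependence, and that the sills have no finite atoms. Suppose also that the $z$-open faces are positively associated for each $z$, and that they percolate for some $z<1$. Then **A2** and **A3** hold, and $z_c$ is the percolation threshold.*

**Proof.** Conditioning $\psi$ on $(K_{ij})$ does not increase the energy in (2). The infimum therefore depends only on the law of $(K_{ij})$. It is a quadratic form in $\xi$ which is invariant under a quarter turn, so it equals $\sigma(z)|\xi|^2$.

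Let $\pi(z)$ be the probability that $0$ lies in an infinite $z$-cluster. The main step is to show that

$$\pi(z)>0\ \Longrightarrow\ \sigma(z')>0\text{ for some }z'<z. \tag{29}$$

If $\pi(z)>0$, the box $[-r,r]^2$ is joined to the boundary of $[-3r,3r]^2$ with probability tending to one. One of four $6r\times2r$ rectangles is then crossed in its short direction. By symmetry and positive association, each of these four events has probability tending to one.

For symmetric, positively associated bond percolation, the long crossing probability of such a rectangle is bounded below by a fixed increasing homeomorphism of $[0,1]$ applied to the short crossing probability [23, Theorem 1]. Hence, for any $\epsilon>0$, the long crossing probability exceeds $1-\epsilon$ for some $r$ larger than the range of dependence. By continuity of $K$, this remains true if only faces with $K(z')\ge\kappa$ are used, for suitable $z'<z$ and $\kappa>0$.

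Call an edge of $4r\mathbb Z^2$ good if such faces cross its surrounding $6r\times2r$ rectangle lengthwise, and cross both end squares transversally. The good edges have density at least $1-3\epsilon$, and their range of dependence in the coarse lattice is bounded uniformly in $r$. For small $\epsilon$ they therefore dominate independent bond percolation of density $3/4$ [24]. In that model, with probability tending to one, the number of edge-disjoint left–right crossings of a large square is at least proportional to its side [25, Lemma 11.22].

Thus, with probability tending to one, a square of side $n$ contains at least $cn$ crossings by faces with $K(z')\ge\kappa$, each face being used a bounded number of times. Let $f_i=i\cdot e_1+\psi(\theta_i\omega)$, with $\psi$ bounded. For large $n$, each crossing has $\sum|\delta f|\ge n/2$. The Cauchy–Schwarz inequality then gives $\sum K(z')(\delta f)^2\ge c'n^2$ over the square, with $c'>0$ independent of $\psi$. Taking expectations proves (29).

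By (29) and Lemma 2, $\pi(z)>0$ exactly when $z>z_c$. In particular, $z_c<1$ and $\pi(z_c)=0$. Since the sills have no atoms, $\pi$ is a decreasing limit of continuous functions, and so it is upper semicontinuous. Hence

$$\mathbb P(\beta_0=z_c)\le\lim_{z\downarrow z_c}\pi(z)=0.$$

If $z_c<\beta_0<\infty$, then $\beta_0$ is the level at which $0$ becomes connected to the outside of a finite island. It is therefore the sill of some face, and **A3** follows. □

By the Harris inequality, Lemma 9 applies to (4) when $b_i\in[0,1]$ is a finite moving average of independent uniform variables, with non-negative weights having the symmetries of the lattice. Percolation at levels close to one follows from [24].

In the rest of this section, the terrain is given by (4) with independent beds uniformly distributed on $[0,1]$. Then $z_c$ is the site percolation threshold, and $z_c\ge1/3$.

The averaged model (5) has $\bar V(z)=z^2/2$ and $\bar K_l(z)=z^3/3$. It predicts a flow from every non-constant initial level. In the true limit, if $\phi=0$ and $\eta^0\le z_c$, then $\eta\equiv z_c$ solves (14), and $w(t)=w^0$ for all $t$. Thus the error of (5) does not vanish under refinement.

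One might try to repair (5) by changing its coefficients and adding a few memory variables per cell. The last result shows that no such model can be exact for all depth-dependent sinks.

A *loss law* is a Lipschitz function $g:[0,1]\to[0,\infty)$ with $g(0)=0$. It defines the sink $\phi=-g(v)$, which depends only on the local depth. In a state $w$, this sink removes water at the mean rate $\mathbb Eg(w)$. Let $w_g(t)$ be the limit solution with this sink, started from still water at the uniform level $z_*=1/4$. Let $\mathcal S$ be the set of all states $w_g(t)$. These states do not depend on $x$, so $\mathcal S\subset L^1(\Omega)$.

**Theorem 4.** *For independent uniform beds, let $M\ge1$ and let $\Pi:\mathcal S\to\mathbb R^M$ be continuous. Then there exist $w^+,w^-\in\mathcal S$ and a loss law $g$ such that*

$$\Pi(w^+)=\Pi(w^-),\qquad\mathbb Eg(w^+)\ne\mathbb Eg(w^-).$$

**Proof.** Let $w^0=V_0(z_*)$. The $z_*$-clusters are finite, and by (11) $\beta$ is constant on each of them. For data $w\le w^0$, the closed system on each cluster has a solution with heads at most $z_*$, by the iteration in Lemma 1. Together these heads solve the draining systems.

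Thus $P$ acts separately on each cluster, conserves its volume, and gives $Pw\le w^0$. By the averaging identity, $G(w,z_c)=0$. Scheme (26) therefore reduces to

$$w^k=P\big(w^{k-1}-\tau g(w^{k-1})\big).$$

Let $C$ be the $z_*$-cluster of $0$. For a function $g$, let $\bar g$ be the average over $C$ of $g$ evaluated at the initial depths. For loss laws with $g\le1$ and a common Lipschitz constant, one has, uniformly in $g$,

$$\mathbb E\,|w_g(t)-w^0+t\bar g|=o(t)\qquad(t\to0). \tag{30}$$

To prove (30), distinguish three events.

- If pixel $0$ is initially dry, then $C=\{0\}$ and it stays dry.
- Suppose that all initial depths in $C$ exceed $t$. Comparison with constant heads, using (7), shows that $C$ stays wet and connected up to time $t$. By (8) and **(Z)**, each application of $P$ restores a common level. Conservation then gives $w_g(t)=w^0-t\bar g+O(t^2)$.
- The remaining event has probability tending to zero. On it $w_g(t)\le w^0$, and the cluster loses at most $t|C|$. By the averaging identity, its contribution to (30) is $o(t)$.

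For $s$ on the unit sphere of $\mathbb R^{M+1}$, put

$$g_s(v)=\frac1{2M+2}\sum_{k=1}^{M+1}s_kv^k,\qquad f_s(v)=\int_0^vg_s.$$

Since $|g_s(v)|\le v/2$, the functions $v/2\pm g_s$ are loss laws bounded by one. Let $w^\pm$ be the corresponding states at time $t$. They depend continuously on $s$, by the non-expansiveness of $P$ and Gronwall's lemma. Replacing $s$ by $-s$ exchanges them. By the Borsuk–Ulam theorem, for each $t$ there is an $s$ with $\Pi(w^+)=\Pi(w^-)$.

Since volumes are bounded, (30) also gives $\mathbb E|w^\pm-w^0|^2=o(t)$. Taylor's formula and the averaging identity then yield, uniformly in $s$,

$$\mathbb Ef_s(w^-)-\mathbb Ef_s(w^+)=2t\,\mathbb E[g_s(w^0)\,\bar g_s]+o(t)=2t\,\mathbb E\bar g_s^{\,2}+o(t).$$

Ponds consisting of a single pixel give

$$\mathbb E\bar g_s^{\,2}\ge(1-z_*)^4\int_0^{z_*}g_s(v)^2\,dv,$$

and the right-hand side has a positive minimum on the sphere. Hence, for small $t$, at least one of the loss laws $v$ and $v+f_s(v)$ distinguishes $w^+$ from $w^-$. □

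## 7. Conclusions

The large-scale limit of an implicit wetting and drying scheme on random terrain, with sources and sinks, has been determined under **A1**–**A4** for initial states at local rest. A common level is correct only for the percolating water body. The other pixels follow a drainage operator, and their state cannot in general be represented by finitely many continuous variables. Nevertheless, the global coupling remains a mildly nonlinear system with one unknown per cell, and the corresponding subgrid algorithm converges to the same limit as the fully resolved scheme.

Assumption **A3** excludes periodic terrains and beds with finitely many elevations. These cases, as well as anisotropy, a mean slope, nonlinear friction and rates of convergence, are not treated here.
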